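\documentclass[11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,framed}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hU}{\widehat U}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof for the Factor-Lasso]{A Short Proof of the Asymptotic
Normality of the Factor-Lasso Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The factor-lasso of Hansen and Liao estimates a treatment coefficient in a panel
with fixed effects, latent factors and many controls. We give a short,
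self-contained proof of their main theorem, which says that the estimator is
asymptotically normal and that clustered standard errors are valid. One
inner-product inequality accounts for the estimation of the factors, and one
projection accounts for the selection of the controls. The proof covers the whole
range of sample sizes, dimensions and sparsity levels in the original theorem. It
uses three of the six bounds imposed there on the estimated factors, and three of
the eight accompanying rate restrictions.
\end{abstract}

\maketitle

\section{Introduction}

Control variables in economic panels are often numerous and strongly correlated.
They can then confound a treatment through a few common factors, and also through
the idiosyncratic parts of a few controls whose identities are unknown.
\citet{HL}, henceforth HL, remove both kinds of confounding. Their factor-lasso
extracts factors from the controls and applies the double selection of \citet{BCH}
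to what remains, using the cluster-lasso of \citet{BCHK}. Their main result,
Theorem 3.1, is that the estimator is asymptotically normal at rate $\sqrt{nT}$,
with either the true or the estimated variance.\footnote{We follow the statements
and numbering of the arXiv version of HL.}

HL expand the estimator into a leading term and six remainders, and split several
of these again. The pieces are bounded with the help of a supplement, which has
some thirteen pages on the convergence of the lasso and a further appendix of
technical lemmas.

The contribution of this paper is a proof that needs none of those results. It
rests on three observations. First, the estimated regressors and the regression
errors all have the same form, a projection of noise plus a small perturbation. A
single inequality, (\ref{master}), therefore handles every inner product among
them, and no estimated factor loading has to be analysed. Second, the final
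residuals differ from the regression errors only inside the span of the selected
and the relevant controls. By Pythagoras' theorem, it is enough that the components
in this span be $o_P((nT)^{-1/4})$. Third, this same rate makes the clustered
variance estimator consistent, so no factor error has to be bounded uniformly over
individuals. We need no moderate deviation theorem and no exponential inequality
for dependent data.

Part of the argument is needed only to reach the full generality of the theorem.
Estimating the factors biases the lasso score. The bound on this bias that follows
directly from HL's assumptions grows with the $\ell_1$-norm of the coefficients,
and it can exceed the penalty. We deal with this case by counting the models that
the lasso can select. For principal components under HL's conditions, the count can
be skipped (Remark \ref{easy}).

Several ingredients are borrowed. Replacing the factors by their estimation error
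after projection is a device of HL. The prediction bound for the lasso follows
\citet{BRT}, and the comparison of least squares with the lasso fit is from
\citet{BC}. The truncation of self-normalized sums is that of \citet{Shao}. Our
count adapts the usual enumeration of connected subgraphs, which \citet{JZZ} apply
to sparse Gram matrices, with an encoding in the spirit of \citet{KW}. Later work
treats related estimators. \citet{FL} allow the number of factors to be overstated
in a time series regression, and \citet{CMY} use cross-fitting in a semiparametric
panel. We know of no other proof of HL's theorem itself.

Section \ref{model} recalls the model and the estimator. Section \ref{theory} states
the assumptions, including those that HL leave implicit, and the theorem. Appendix
\ref{proofs} contains the complete proof.

We write $N=nT$ and $L=\log p$. An array $a=(a_{it})$ is a vector in $\mathbb R^N$
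with individual blocks $a_i\in\mathbb R^T$. We set $\ip ab=N^{-1}\sum_{i,t}a_{it}b_{it}$
and $\|a\|_N^2=\ip aa$. For a random variable, $\|x\|_{(q)}=(E|x|^q)^{1/q}$. The
letters $c,C$ denote positive constants that may change from line to line,
$x\lesssim y$ means $x=O_P(y)$, and ``w.p.a.1'' means with probability approaching
one.

\section{Panel Factor-Lasso Model and Algorithm}\label{model}

\subsection{Panel Partial Factor Model}

For $i\le n$ and $t\le T$ we observe $y_{it}$, $d_{it}$ and $X_{it}\in\mathbb R^p$, where
\begin{align*}
y_{it}&=\alpha d_{it}+\xi_t'f_i+U_{it}'\theta+g_i+\nu_t+\epsilon_{it},\\
d_{it}&=\delta_{dt}'f_i+U_{it}'\gamma_d+\zeta_i+\mu_t+\eta_{it},\\
X_{it}&=\Lambda_tf_i+w_i+\rho_t+U_{it}.
\end{align*}
The factors $f_i\in\mathbb R^K$ are latent, $(g_i,\zeta_i,w_i)$ and $(\nu_t,\mu_t,\rho_t)$
are fixed effects, and $\alpha$ is the target. Let $F=(f_1,\dots,f_n)'$, let
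$\lambda_{tm}'$ be row $m$ of $\Lambda_t$, and let $U_m$ be the array $(U_{it,m})$.

For any array put
\[
\ddot a_{it}=a_{it}-\bar a_{i\cdot},\qquad
\tilde a_{it}=a_{it}-\bar a_{i\cdot}-\bar a_{\cdot t}+\bar{\bar a},
\]
where bars denote averages. Both maps are orthogonal projections, and $\tilde a$ is
also the projection of $\ddot a$. On a quantity indexed by only one of $i$ and $t$,
a tilde means that its average is subtracted. With $e=\alpha\eta+\epsilon$,
$\gamma_y=\alpha\gamma_d+\theta$ and $\delta_{yt}=\alpha\delta_{dt}+\xi_t$, the reduced form is
\begin{equation}\label{reduced}
\tilde X_{it}=\tilde\Lambda_t\tilde f_i+\tilde U_{it},\qquad
\tilde x_{it}=\tilde\delta_{xt}'\tilde f_i+\tilde U_{it}'\gamma_x+\tilde z_{it}
\quad\text{for }(x,z)\in\{(y,e),(d,\eta)\}.
\end{equation}
From now on $(x,z)$ is either of these pairs.

\subsection{Estimation Algorithm}

Fix $c_0>1$ and $q_n\to0$ with $\log(1/q_n)=O(L)$. The penalty level is
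$\kappa=2c_0N^{-1/2}\Phi^{-1}(1-q_n/(2p))$.

\begin{framed}
\noindent Algorithm (\textbf{Factor-Lasso}, HL).
\begin{enumerate}
\item From $\tilde X$, compute an $n\times K$ factor estimate $\widehat F$ with rows
$\widehat f_i'$. Let $Q=I_T\otimes\widehat F(\widehat F'\widehat F)^{-1}\widehat F'$,
$M=I_N-Q$ and $\hU=M\tilde X$. The columns of $\hU$ are $\hU_1,\dots,\hU_p$.
\item For $x\in\{y,d\}$, let $\tilde\gamma_x$ minimize
$\|M\tilde x-\hU\gamma\|_N^2+\kappa\sum_m\widehat\Psi^x_m|\gamma_m|$. Let $\widehat J$ be
the union of the two supports.
\item Let $\widehat e$ and $\widehat\eta$ be the least squares residuals of $M\tilde y$ and
$M\tilde d$ on $\{\hU_m:m\in\widehat J\}$. Set
$\widehat\alpha=\ip{\widehat\eta}{\widehat e}/\|\widehat\eta\|_N^2$ and
$\widehat\epsilon=\widehat e-\widehat\alpha\widehat\eta$.
\end{enumerate}
\end{framed}

To describe the penalty loadings, define
\[
\Gamma(a,b)=\Big(\frac1N\sum_{i=1}^n(a_i'b_i)^2\Big)^{1/2}.
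\]
HL use the clustered loadings $\widehat\Psi_m^x=\Gamma(\hU_m,\check z)$ of \citet{BCHK},
where $\check z$ is a preliminary estimate of $\tilde z$. Their ideal counterparts are
$\Psi^x_m=\Gamma(\ddot U_m,\ddot z)$. As in \citet[eq.~(2.5) of the arXiv version]{BCHK},
the loadings are \emph{valid} if, for some $\ell_n\to1$, w.p.a.1
\begin{equation}\label{valid}
\ell_n\Psi_m^x\le\widehat\Psi_m^x\le C\Psi_m^x\qquad\text{for all }m\le p,\ x\in\{y,d\}.
\end{equation}

\section{Assumptions and Asymptotic Theory}\label{theory}

The distribution of the data may change with $n$. The constants in the assumptions
do not.

\subsection{Regularity Conditions}

\begin{assumption}[DGP]\label{a1}
(i) The $(f_i,\eta_i,\epsilon_i,U_i)$ are i.i.d.\ over $i$, where $U_i=(U_{it})_{t\le T}$.
Each of $\eta_i,\epsilon_i,U_i$ has mean zero given $f_i$ and the other two.

(ii) Given $F$, the cross sections $(U_{it},\eta_{it},\epsilon_{it})_{i\le n}$ form a
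stationary sequence in $t$, with strong mixing coefficient at most $\exp(-C_1j^{r_0})$
at lag $j$, where $r_0>0$.

(iii) Almost surely,
$\max_{m,t}\sum_{j\le p}\sum_{t'\le T}|E(U_{it,j}U_{it',m}\mid f_i,\epsilon_i,\eta_i)|<C_2$.

(iv) Each coordinate of $f_i,\eta_i,\epsilon_i,U_i$ exceeds any $u>0$ in absolute value
with probability at most $\exp(-C_3u^2)$.

(v) All of $|\alpha|$, $\|\xi_t\|_2$, $\|\delta_{dt}\|_2$, $|\theta_m|$, $|\gamma_{d,m}|$ and
$\|\lambda_{tm}\|_2$ are less than $C_2$.
\end{assumption}

Define $W_{im}=T^{-1/2}\sum_t\ddot U_{it,m}\ddot z_{it}$ and
$G_i=T^{-1/2}\sum_t\ddot\eta_{it}\ddot\epsilon_{it}$.

\begin{assumption}[Moment bounds]\label{a2}
For $z\in\{e,\eta\}$: (i) $\min_mEW_{im}^2>c$ and $\Var(G_i)>c$; (ii) almost surely,
$\max_tn^{-1}\sum_iE(z_{it}^8\mid F)<C$.
\end{assumption}

Write $\gamma_x=\gamma_x^0+R_x$. Let $J$ be the union of the supports of $\gamma_y^0$ and
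$\gamma_d^0$, and let $s\ge1$ be its size.

\begin{assumption}[Rates]\label{a3}
$K$ is fixed, $\|R_y\|_1+\|R_d\|_1=o(\sqrt{L/N})$, $s^2L^3=O(n)$ and $s^2T=o(n)$.
\end{assumption}

\begin{assumption}[Eigenvalues]\label{a4}
(i) For each $C$ there is $c>0$ such that, w.p.a.1,
$\|\tilde U\delta\|_N^2\ge c\|\delta\|_2^2$ whenever $\|\delta_{J^c}\|_1\le C\|\delta_J\|_1$.

(ii) For some $l_n\to\infty$ and $c>0$, w.p.a.1 the same inequality holds whenever
$\|\delta\|_0\le l_ns$.
\end{assumption}

\begin{assumption}[Quality of factor estimation]\label{a5}
There are a matrix $H$ with $\|H\|+\|H^{-1}\|\lesssim1$ and a sequence $\Delta_F$ with
$\sqrt N s^2\Delta_F^2\to0$ such that $D_i=\widehat f_i-H'\tilde f_i$ satisfies
\begin{gather*}
\frac1n\sum_i\|D_i\|_2^2\lesssim\Delta_F^2,\qquad
\max_{b\in\mathcal B_1}\Big\|\frac1N\sum_{i,t}D_i\tilde z_{it}b_t'\Big\|_F
\lesssim\Delta_{eg}=o(N^{-1/2}),\\
\max_{m\le p}\max_{b\in\mathcal B_0}\Big\|\frac1N\sum_{i,t}D_i\tilde U_{it,m}b_t'\Big\|_F
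\lesssim\Delta_{ud}=o(\sqrt{L/N}).
\end{gather*}
Here $\mathcal B_0$ consists of the sequences $(\tilde\delta_{yt})_t$, $(\tilde\delta_{dt})_t$
and $(\tilde\lambda_{tj})_t$ for $j\le p$. The set $\mathcal B_1$ contains these together with
$(\tilde\Lambda_t'\gamma_y)_t$ and $(\tilde\Lambda_t'\gamma_d)_t$.
\end{assumption}

These are HL's Assumptions 3.1--3.5 without the parts we do not use. We have dropped
their bounds $\Delta_{\max}$, $\Delta_{fe}$ and $\Delta_{fum}$, five rate restrictions,
the upper sparse eigenvalue bound and some moment bounds.

Three requirements are implicit in HL, and we impose them explicitly.
\begin{enumerate}
\item[(a)] The factor estimate is a function of $\tilde X$, as in Step 1, and is
nondegenerate: $\|(\widehat F'\widehat F/n)^{-1}\|\lesssim1$. For principal components
this matrix is the identity.
\item[(b)] The loadings satisfy (\ref{valid}). HL's theorem does not specify the
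preliminary residuals, so it presupposes a condition of this kind; see also Remark
\ref{pilot}.
\item[(c)] Assumption \ref{a2} holds for both equations in (\ref{reduced}). HL display
it for $z=e$, and use the same lasso bounds for both equations.
\end{enumerate}

\subsection{Main results}

Let $\sigma_{\eta\epsilon}=\Var(G_i)$ and $\sigma_\eta^2=E\|\ddot\eta\|_N^2$. Their
estimators are $\widehat\sigma_{\eta\epsilon}=\Gamma(\widehat\eta,\widehat\epsilon)^2$ and
$\widehat\sigma_\eta^2=\|\widehat\eta\|_N^2$.

\begin{theorem}[HL]\label{main}
Let $n,p\to\infty$, with $T$ fixed or growing. Under Assumptions \ref{a1}--\ref{a5} and
(a)--(c),
\[
\sqrt{nT}\,\sigma_{\eta\epsilon}^{-1/2}\sigma_\eta^2(\widehat\alpha-\alpha)\to^d\mathcal N(0,1)
\quad\text{and}\quad
\sqrt{nT}\,\widehat\sigma_{\eta\epsilon}^{-1/2}\widehat\sigma_\eta^2(\widehat\alpha-\alpha)
\to^d\mathcal N(0,1).
\]
\end{theorem}

\begin{corollary}[HL]\label{unif}
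The coverage probability of the interval
$\widehat\alpha\pm\Phi^{-1}(1-\tau/2)\widehat\sigma_{\eta\epsilon}^{1/2}\widehat\sigma_\eta^{-2}/\sqrt{nT}$
tends to $1-\tau$, uniformly over any class of distributions on which the hypotheses
hold uniformly.
\end{corollary}

\appendix

\section{Proof of Theorem \ref{main} and Corollary \ref{unif}}\label{proofs}

We drop the index $x$ when a statement holds for both equations. Note that $\kappa$
is of exact order $\sqrt{L/N}$. The size of the selected model will be governed by
\[
k=\max\{s,\ ns^2\Delta_F^2/L\}.
\]
If $k>s$, then $kTL=Ns^2\Delta_F^2=o(\sqrt N)$. Together with Assumption \ref{a3}, this gives
\begin{equation}\label{rates}
n^{-1}+s^2\Delta_F^2+k\kappa^2+s(L/n)^2=o(N^{-1/2}),\qquad k\sqrt{L/n}\to0.
\end{equation}

We use two classical inequalities. The first is Bernstein's \citep[Theorem 2.10]{BLM}.
If $Y_1,\dots,Y_n$ are i.i.d.\ with $E|Y|^j\le\frac12j!\sigma^2B^{j-2}$ for all $j\ge2$, then
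\[
P\big(|\bar Y-EY|>\sigma\sqrt{2u/n}+Bu/n\big)\le2e^{-u}.
\]
Since $E|Y|^j\le\|Y\|_{(4)}^2\|Y\|_{(2j-4)}^{j-2}$ for $j\ge3$, any family of $O(p^2)$ such
averages obeys
\begin{equation}\label{bern}
\max|\bar Y-EY|\lesssim\sqrt{L/n}+BL/n
\quad\text{if }\|Y\|_{(4)}\le C\text{ and }\|Y\|_{(q)}\le CqB\text{ for all }q\ge1.
\end{equation}

The second says that a centered sequence with the mixing rate of Assumption
\ref{a1}(ii) satisfies $\|\sum_{t\le T}Y_t\|_{(q)}\le C\sqrt T\max_t\|Y_t\|_{(2q)}$, with $C$
depending only on $C_1$ and $r_0$. See \citet{Dav} for $q=2$ and
\citet[Theorem 4.1]{SY} for $q=8$. Let $Y_t$ be a fixed function of $F$ and the $t$th cross
section, with $E(Y_t\mid F)=0$. Applying the inequality given $F$, and then Jensen's
inequality, we get for constants $|\vartheta_t|\le1$
\begin{equation}\label{mix}
\Big\|T^{-1/2}\sum_t\vartheta_tY_t\Big\|_{(q)}\le C\|Y_1\|_{(2q)},\qquad q\in\{2,8\}.
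\end{equation}

\subsection{Bounding the noise}

Let $\Sigma$ be the $p\times p$ matrix with entries $E\ip{\ddot U_m}{\ddot U_j}$. It is
positive semidefinite, and by Assumption \ref{a1}(iii) its absolute row sums are at
most $2C_2$.

\begin{lemma}\label{noise}
(i) $\|W_{im}\|_{(4)}+\|G_i\|_{(4)}\le C$, and
$E\max_i\|z_i\|_2^2\le C\min\{T\log n,\ T+n^{1/8}\sqrt T\}$.

(ii) $\max_{m,j}|\ip{\ddot U_m}{\ddot U_j}-\Sigma_{mj}|\lesssim\sqrt{L/n}$ and
$\max_m|\ip{\ddot U_m}{\ddot z}|\lesssim\kappa+L/n$.

(iii) There is a constant $c_*>0$ such that, w.p.a.1, $\max_{m\in J}\widehat\Psi_m\le C$ and
$\kappa\widehat\Psi_m/2-|\ip{\ddot U_m}{\ddot z}|\ge4c_*\kappa$ for all $m$.
\end{lemma}

\begin{proof}
(i) Both $W_{im}$ and $G_i$ have the form $T^{-1/2}\sum_ta_tb_t-(\sqrt T\bar a)\bar b$, where
$a_t$, $b_t$ and $a_tb_t$ are centered given $F$. So (\ref{mix}) with $q=8$ and
Cauchy--Schwarz bound their fourth moments.

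By Minkowski's inequality, $\|z_i\|_2^2$ has $(q)$-norm at most $CqT$. Taking $q=\log n$
gives the bound $CT\log n$. The variables $E(z_{it}^8\mid F)=E(z_{it}^8\mid f_i)$ are i.i.d.\
over $i$, so Assumption \ref{a2}(ii) bounds each of them almost surely. Hence
$\|z_i\|_2^2\le CT+|\sum_t(z_{it}^2-E(z_{it}^2\mid F))|$, and (\ref{mix}) with $q=8$ gives the
other bound.

(ii) Apply (\ref{bern}) to $T^{-1}\sum_t\ddot U_{it,m}\ddot U_{it,j}$ with $B=1$, and to $W_{im}$
with $B=\sqrt T$.

(iii) Here $\Psi_m^2=n^{-1}\sum_iW_{im}^2$. Let $\sigma_m^2=EW_{im}^2\in[c,C]$. Chebyshev's
inequality, $s=o(n)$ and (\ref{valid}) give the claim about $J$. Chernoff's bound, with
$e^{-u}\le1-u+u^2/2$ for $u\ge0$, gives
$P(\Psi_m^2\le(1-\varepsilon)\sigma_m^2)\le e^{-cn\varepsilon^2}$. As $L=o(n)$, we get
$\min_m\Psi_m/\sigma_m\ge1-o_P(1)$.

Put $u=\log(2p/q_n)$, which is of order $L=O(n^{1/3})$. Split $n^{-1/2}\sum_iW_{im}$
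according to whether $|W_{im}|\le n^{0.3}$. The small terms have total mean $O(n^{-0.4})$.
By Bernstein's inequality, with probability at least $1-q_n$ they contribute at most
\[
\sigma_m\sqrt{2u}+n^{-0.2}u+O(n^{-0.4})=(1+o(1))\sigma_m\sqrt{2u}
\]
in absolute value, for every $m$. If there are $n_m$ large terms, they contribute at most
$\sqrt{n_m}\Psi_m$ by Cauchy--Schwarz. By (i), $P(n_m\ge j)\le(Cn^{-0.2})^j$, so a union
bound gives $\max_mn_m=o_P(L)$. Since $\Phi^{-1}(1-e^{-u})\sim\sqrt{2u}$, we conclude that
\[
|\ip{\ddot U_m}{\ddot z}|\le(1+o_P(1))\,\kappa\Psi_m/(2c_0)\quad\text{uniformly in }m.
\]
The claim follows from (\ref{valid}) and $c_0>1$.
\end{proof}

\subsection{Bounding the effect of estimating the factors}

For a sequence $b=(b_t)$ in $\mathbb R^K$, define the array $h[b]_{it}=-D_i'H^{-1}b_t$. It
differs from $\tilde f_i'b_t$ by $\widehat f_i'H^{-1}b_t$, which $M$ annihilates. Let
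$h_m=h[(\tilde\lambda_{tm})_t]$, and let $h=h[b]$ for $b_t=\tilde\delta_{xt}-\tilde\Lambda_t'\gamma_x$.
Then (\ref{reduced}) gives
\begin{equation}\label{decomp}
\hU_m=M(\tilde U_m+h_m),\qquad v:=M\tilde x-\hU\gamma^0=M\tilde z+r,\qquad r:=Mh+\hU R.
\end{equation}
We have $\sum_tb_t=0$. Also $\|b_t\|_2\le Cs$, because $\|\gamma\|_1\le Cs+\|R\|_1$. Put
$\widehat\Sigma_{mj}=\ip{\hU_m}{\hU_j}$, and let $\beta_m=\ip{\hU_m}{r}$ be the bias of the
lasso score.

\begin{lemma}\label{factor}
Uniformly in $m,j\le p$:

(i) $\widehat\Sigma_{mj}$ and $\ip{\tilde U_m}{\tilde U_j}$ both equal $\Sigma_{mj}+O_P(\sqrt{L/n})$;

(ii) $\ip{\hU_m}{\tilde z}=\ip{\ddot U_m}{\ddot z}+o_P(\kappa)$ and
$\beta_m=\ip{\ddot U_m}{h}+o_P(\kappa)$;

(iii) $\|r\|_N+\|v-\ddot z\|_N=o_P(N^{-1/4})$ and
$\ip{v_d}{v_x}=\ip{\ddot\eta}{\ddot z}+o_P(N^{-1/2})$.
\end{lemma}

\begin{proof}
For arrays $a,g$ let $\omega(a,g)=\|\ddot a-\tilde a\|_N+\|Q\tilde a\|_N+2\|g\|_N$. Then
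$\|M(\tilde a+g)-\ddot a\|_N\le\omega(a,g)$. For a second pair $a^*,g^*$,
\begin{equation}\label{master}
\big|\ip{M(\tilde a+g)}{M(\tilde a^*+g^*)}-\ip{\ddot a}{\ddot a^*}
-\ip{\tilde a}{g^*}-\ip{g}{\tilde a^*}\big|\le\omega(a,g)\,\omega(a^*,g^*),
\end{equation}
because the expression on the left, without absolute values, equals
\[
\ip g{g^*}-\ip{Q(\tilde a+g)}{Q(\tilde a^*+g^*)}-\ip{\ddot a-\tilde a}{\ddot a^*-\tilde a^*}.
\]
Assumption \ref{a5} bounds the linear terms: with $z$ and $h$ taken from either equation,
\begin{equation}\label{linear}
|\ip{\tilde z}{h}|+\max_m|\ip{\tilde z}{h_m}|=o_P(N^{-1/2}),\qquad
\max_{m,j}|\ip{\tilde U_m}{h_j}|=o_P(\kappa).
\end{equation}

To bound $\omega$, let $\pi(a)^2=T^{-1}\sum_t\|n^{-1}\sum_i(1,f_i')'a_{it}\|_2^2$. Demeaning over
$t$ is a contraction, so $\|\ddot a-\tilde a\|_N\le\pi(a)$. For the same reason, and by (a) and
$\widehat f_i=H'(f_i-\bar f)+D_i$, we have $\|Q\tilde a\|_N\lesssim\pi(a)+\Delta_F\|\tilde a\|_N$
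uniformly in $a$. For $a=z$ or $a=U_m$, each average in $\pi(a)$ has i.i.d.\ centered
subexponential terms. By Bernstein's inequality its $(q)$-norm is at most $C\sqrt{q/n}$
for $1\le q\le n$. Hence $E\pi(z)^2\le C/n$. Minkowski's inequality gives
$\|\pi(U_m)^2\|_{(L)}\le CL/n$, and taking the maximum over $m$ costs only the constant
factor $p^{1/L}$. Therefore
\begin{equation}\label{omega}
\omega(z,h)\lesssim n^{-1/2}+s\Delta_F=o(N^{-1/4}),\quad
\max_m\omega(U_m,h_m)\lesssim\sqrt{L/n}+\Delta_F=o(\sqrt LN^{-1/4}).
\end{equation}

Now insert (\ref{linear}) and (\ref{omega}) in (\ref{master}). The pairs $(U_m,h_m)$ and
$(U_j,h_j)$, with Lemma \ref{noise}(ii), give (i) for $\widehat\Sigma$. For $\tilde U$ it follows
from the bound on $\|\ddot U_m-\tilde U_m\|_N$. In particular
$\|\hU R\|_N\lesssim\|R\|_1=o(\kappa)$. Pairing $(U_m,h_m)$ with $(z,0)$ and with $(0,h)$ gives
(ii), since $\ip{\ddot U_m-\tilde U_m}{h}=o_P(\kappa)$ by (\ref{omega}). The norm bounds in (iii)
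follow from (\ref{omega}). For the inner product, use the pairs $(z,h)$ belonging to $v_d$
and $v_x$. The terms involving $R$ are $o_P(\kappa)(\kappa+L/n+s\Delta_F)=o_P(N^{-1/2})$, by (ii),
Lemma \ref{noise}(ii) and (\ref{rates}).
\end{proof}

\begin{lemma}\label{bias}
Uniformly in $\delta\in\mathbb R^p$,
\[
|\beta'\delta|\le O_P(\sqrt k\kappa)\min\{\delta'\Sigma\delta,\ \delta'\widehat\Sigma\delta\}^{1/2}
+o_P(\kappa)\|\delta\|_1.
\]
\end{lemma}

\begin{proof}
Let $(\vartheta_t)$ be one of the $K$ coordinates of $(b_t/(Cs))$, so that $|\vartheta_t|\le1$ and
$\sum_t\vartheta_t=0$. Let $V_i=T^{-1/2}\sum_t\vartheta_tU_{it}=T^{-1/2}\sum_t\vartheta_t\ddot U_{it}$.
We first show that
\begin{equation}\label{pop}
E(V_1'\delta)^2\le C\big(\delta'\Sigma\delta+n^{-1/2}\|\delta\|_1^2\big).
\end{equation}
Put $\sigma^2=E(U_{11}'\delta)^2$ and $Y_t=n^{-1/2}\sum_iU_{it}'\delta$, so that
$EY_t^4\le3\sigma^4+C\|\delta\|_1^4/n$. By (\ref{mix}) with $q=2$, there is a constant $C_*$ with
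\[
E(V_1'\delta)^2=T^{-1}E\Big(\sum_t\vartheta_tY_t\Big)^2\le C_*\big(\sigma^2+n^{-1/2}\|\delta\|_1^2\big).
\]
The same bound with all weights equal to one reads
$T(\sigma^2-\delta'\Sigma\delta)\le C_*(\sigma^2+n^{-1/2}\|\delta\|_1^2)$. If $T\ge2C_*$, it yields
$\sigma^2\le2\delta'\Sigma\delta+n^{-1/2}\|\delta\|_1^2$. If $T<2C_*$, Cauchy--Schwarz gives
$E(V_1'\delta)^2\le T\delta'\Sigma\delta$. In both cases (\ref{pop}) holds.

Next apply (\ref{bern}) to $V_{im}V_{ij}$ with $B=T$; the fourth moments are bounded by
(\ref{mix}). With (\ref{pop}) and $T\le n$, this gives
$n^{-1}\sum_i(V_i'\delta)^2\lesssim\delta'\Sigma\delta+L\sqrt{T/n}\,\|\delta\|_1^2$. By Lemma
\ref{factor}(i), we may replace $\Sigma$ by $\widehat\Sigma$ here and in the next display.
Cauchy--Schwarz over $i$ now gives
\[
\ip{\ddot U\delta}{h}^2\lesssim\frac{s^2\Delta_F^2}{T}
\Big(\delta'\Sigma\delta+L\sqrt{T/n}\,\|\delta\|_1^2\Big)
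\le Ck\kappa^2\,\delta'\Sigma\delta+o(\kappa^2)\|\delta\|_1^2.
\]
Lemma \ref{factor}(ii) completes the proof.
\end{proof}

\subsection{Bounding the effect of selection}

\begin{lemma}\label{lasso}
Let $\delta=\tilde\gamma-\gamma^0$ and $A=J\cup\{m:|\beta_m|>c_*\kappa\}$. Then
$\|\hU\delta\|_N^2\lesssim k\kappa^2$ and $\|\delta\|_1/\kappa+\|\delta\|_0+|A|\lesssim k$. Moreover,
w.p.a.1,
\begin{equation}\label{sign}
\sgn(\delta_m)(\Sigma\delta)_m\le-c_*\kappa\quad\text{whenever }m\notin A\text{ and }\delta_m\ne0.
\end{equation}
\end{lemma}

\begin{proof}
The first-order conditions are
$(\widehat\Sigma\delta-\beta)_m=\ip{\hU_m}{\tilde z}-\iota_m\kappa\widehat\Psi_m/2$, where $|\iota_m|\le1$
and $\iota_m=\sgn(\tilde\gamma_m)$ if $\tilde\gamma_m\ne0$. By Lemmas \ref{noise}(iii) and
\ref{factor}(ii), w.p.a.1
\begin{equation}\label{kkt}
\sgn(\delta_m)(\widehat\Sigma\delta-\beta)_m\le
\begin{cases}C\kappa,&m\in J,\\-3c_*\kappa,&m\notin J,\ \delta_m\ne0.\end{cases}
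\end{equation}
Multiply by $|\delta_m|$, sum over $m$ and use Lemma \ref{bias}. W.p.a.1,
\[
\|\hU\delta\|_N^2+c_*\kappa\|\delta\|_1\le C\kappa\|\delta_J\|_1+O_P(\sqrt k\kappa)\|\hU\delta\|_N.
\]
Suppose the first term on the right is the larger. Then
$\|\delta\|_1\le C\|\delta_J\|_1\le C\sqrt s\|\delta\|_2$, and Assumption \ref{a4}(i), Lemma
\ref{factor}(i) and (\ref{rates}) give $\|\delta\|_2\le C\|\hU\delta\|_N$ w.p.a.1. So in either case
the right side is $O_P(\sqrt k\kappa)\|\hU\delta\|_N$. This bounds $\|\hU\delta\|_N$ and $\|\delta\|_1$
as claimed.

It follows that $\|(\widehat\Sigma-\Sigma)\delta\|_\infty\lesssim k\kappa\sqrt{L/n}=o(\kappa)$, so
(\ref{kkt}) implies (\ref{sign}). Lemma \ref{bias}, applied to the vector of signs of $\beta$
on $A\setminus J$, gives $(c_*-o_P(1))|A\setminus J|\lesssim(k|A\setminus J|)^{1/2}$. Thus
$|A|\lesssim k$. Finally, (\ref{sign}) and the row sum bound give
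$\|\delta\|_0\le|A|+\|\Sigma\delta\|_1/(c_*\kappa)\lesssim k$.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the span of $\{\hU_m:m\in S\}$, where
$S=J\cup\widehat J$.

\begin{lemma}\label{proj}
$\|\Pi v\|_N=o_P(N^{-1/4})$.
\end{lemma}

\begin{proof}
By Lemma \ref{factor}(iii) and $\Pi M=\Pi$, it suffices to bound either $\Pi\tilde z$ or
$\Pi\ddot z$. Passing to subsequences, we may assume that one of two cases holds for all $n$.

\emph{Case 1: $k=s$.} Here $|S|\lesssim s$ by Lemma \ref{lasso}. By Assumption \ref{a4}(ii)
and Lemma \ref{factor}(i), the smallest eigenvalue of $\widehat\Sigma_{SS}$ is at least $c$
w.p.a.1. Hence
\[
\|\Pi\tilde z\|_N^2\lesssim\sum_{m\in S}\ip{\hU_m}{\tilde z}^2\lesssim s(\kappa+L/n)^2=o(N^{-1/2}).
\]

\emph{Case 2: $k>s$.} We count the possible values of $S$. For either equation let
$j_m=\lceil|\delta_m|/(c_*\kappa)\rceil$, so that $\sum_mj_m\lesssim k$. Read these integers one at
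a time by the following rule. Among the unread $m$ such that
\[
m\in A\qquad\text{or}\qquad\sum_{l\text{ already read}}|\Sigma_{ml}|\,j_l\ge1,
\]
take the smallest, and stop if there is none. By the row sum bound, at most
$|A|+2C_2\sum_lj_l\lesssim k$ indices are read.

Under (\ref{sign}), the whole support of $\delta$ is read. Otherwise let $I$ be its unread part,
and let $\delta_I$ be $\delta$ with the coordinates outside $I$ set to zero. Then $I\cap A=\emptyset$,
and (\ref{sign}), positive semidefiniteness and the stopping rule give the contradiction
\[
c_*\kappa\|\delta_I\|_1\le-\delta_I'\Sigma\delta\le-\delta_I'\Sigma(\delta-\delta_I)<c_*\kappa\|\delta_I\|_1.
\]
So, given $A$, the list of values read determines the support of $\delta$. Writing each value $j$
as $j$ ones followed by a zero encodes this list in $O_P(k)$ bits.

Let $\mathcal X=\sigma(f_i,U_i:i\le n)$. By (a), $M$ and $\hU$ are $\mathcal X$-measurable. So are
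$r$, $\beta$ and $A$, because $Mh$ is the image under $M$ of the array $(\tilde f_i'b_t)$. Fix
$\varepsilon>0$, let $C$ depend on $\varepsilon$, and put $\bar k=\min\{k,p\}$. For large $n$, with
probability at least $1-\varepsilon$, the set $S$ lies in an $\mathcal X$-measurable family of at most
$e^{C\bar k}$ sets, each of size at most $C\bar k$.

For each set in this family, take a $\frac12$-net of the Euclidean unit sphere of the
corresponding span, with at most $5^{C\bar k}$ points. Let $\mathcal A$ be the union of the nets.
On the event above, $\|\Pi\ddot z\|_2\le2\max_{a\in\mathcal A}a'\ddot z$. Given $\mathcal X$, the blocks
$\ddot z_i$ are independent and centered, and $\sum_i(a_i'\ddot z_i)^2\le\max_i\|z_i\|_2^2$ for
$a\in\mathcal A$. Symmetrization and Hoeffding's bound for Rademacher sums therefore give
\[
E\Big(\max_{a\in\mathcal A}a'\ddot z\Bigm|\mathcal X\Big)
\le2\sqrt{2\log|\mathcal A|}\;E\Big(\max_i\|z_i\|_2\Bigm|\mathcal X\Big).
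\]
Thus $N\|\Pi\ddot z\|_N^2\lesssim\bar k\,E\max_i\|z_i\|_2^2$. By Lemma \ref{noise}(i), the right side is
at most $CkTL$ if $p\ge n^{1/4}$, and at most $C(kT+n^{3/8}\sqrt T)$ if $p<n^{1/4}$. Both bounds
are $o(\sqrt N)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\textbf{Step 1: The residuals.} The least squares residual $\widehat z$ and the lasso residual
$v-\hU\delta$ both differ from $v$ by a vector in the range of $\Pi$. The former has the smaller
norm, since $\widehat J$ contains the support of the lasso. By Pythagoras' theorem, Lemmas
\ref{lasso} and \ref{proj}, and (\ref{rates}),
\[
(I_N-\Pi)\widehat z=(I_N-\Pi)v,\qquad
\|\Pi\widehat z\|_N\le\|\Pi v-\hU\delta\|_N=o_P(N^{-1/4}).
\]
Hence
$\ip{\widehat\eta}{\widehat z}-\ip{v_d}{v_x}=\ip{\Pi\widehat\eta}{\Pi\widehat z}-\ip{\Pi v_d}{\Pi v_x}=o_P(N^{-1/2})$.
With Lemma \ref{factor}(iii), we obtain
\begin{equation}\label{resid}
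\|\widehat z-\ddot z\|_N=o_P(N^{-1/4}),\qquad
\ip{\widehat\eta}{\widehat z}=\ip{\ddot\eta}{\ddot z}+o_P(N^{-1/2}),\qquad z\in\{e,\eta\}.
\end{equation}

\textbf{Step 2: Normality.} By (\ref{resid}) and $\epsilon=e-\alpha\eta$,
\[
\sqrt N\,\widehat\sigma_\eta^2(\widehat\alpha-\alpha)
=\sqrt N\ip{\widehat\eta}{\widehat e-\alpha\widehat\eta}=\frac1{\sqrt n}\sum_iG_i+o_P(1).
\]
The $G_i$ are i.i.d.\ and centered, with variance $\sigma_{\eta\epsilon}>c$ and bounded fourth moments,
so Lyapunov's theorem applies. By (\ref{resid}) and Chebyshev's inequality,
$\widehat\sigma_\eta^2=\sigma_\eta^2+o_P(1)$. For $z=\eta$ we have
$W_{im}=T^{-1/2}\sum_tU_{it,m}\ddot\eta_{it}$, so Assumption \ref{a1}(iii) gives
$c<EW_{im}^2\le C_2\sigma_\eta^2$. Thus $\widehat\sigma_\eta^2/\sigma_\eta^2\to1$ in probability, and the
first assertion follows.

\textbf{Step 3: The variance estimator.} Since $|\widehat\alpha-\alpha|\lesssim N^{-1/2}$, (\ref{resid})
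gives $\|\widehat\epsilon-\ddot\epsilon\|_N=o_P(N^{-1/4})$. The function $\Gamma$ is a seminorm in each
argument, and $\Gamma(a,b)\le\max_i\|a_i\|_2\|b\|_N$. Therefore
\begin{equation}\label{gamma}
|\Gamma(\widehat\eta,\widehat\epsilon)-\Gamma(\ddot\eta,\ddot\epsilon)|
\le\max_i\|\widehat\eta_i\|_2\,\|\widehat\epsilon-\ddot\epsilon\|_N
+\max_i\|\ddot\epsilon_i\|_2\,\|\widehat\eta-\ddot\eta\|_N.
\end{equation}
Both maxima are $O_P(N^{1/4})$, by Lemma \ref{noise}(i), $T\le n$ and
$\|\widehat\eta_i\|_2\le\|\eta_i\|_2+\sqrt N\|\widehat\eta-\ddot\eta\|_N$. So (\ref{gamma}) is $o_P(1)$. By
Chebyshev's inequality,
$\Gamma(\ddot\eta,\ddot\epsilon)^2=n^{-1}\sum_iG_i^2=\sigma_{\eta\epsilon}+o_P(1)$. Hence
$\widehat\sigma_{\eta\epsilon}/\sigma_{\eta\epsilon}\to1$ in probability, which proves the second assertion.
\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{unif}.} If convergence were not uniform, the coverage
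would stay away from $1-\tau$ along some sequence of distributions from the class. This
contradicts Theorem \ref{main}. \qed

\subsection{Two remarks}

Neither remark is used in the proof.

\begin{remark}\label{easy}
Assumption \ref{a5} and the proof of Lemma \ref{factor} give
$\|\beta\|_\infty\le O_P((1+\|\gamma\|_1)\Delta_{ud})+o_P(\kappa)$. Suppose that
$(1+\|\gamma\|_1)\Delta_{ud}=o(\kappa)$ for both equations. Then Lemma \ref{bias} is immediate, we may
take $k=s$, and Case 2 of Lemma \ref{proj} does not arise. Nor does $\widehat F$ then have to be a
function of $\tilde X$, since only Case 2 uses this. The supposition holds whenever $\|\gamma\|_1$ is
bounded. It also holds for principal components, with the rate $\Delta_{ud}$ and the conditions of
HL's Proposition 5.1.
\end{remark}

\begin{remark}\label{pilot}
Condition (\ref{valid}) is easy to verify if $T\log^2(np)=o(n)$, which is automatic for fixed $T$.
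Then $\max_m\|\hU_m-\ddot U_m\|_N=o_P(N^{-1/4})$ by (\ref{omega}), and
$\max_{i,m}\sum_tU_{it,m}^2\lesssim T\log(np)=o(\sqrt N)$. The argument for (\ref{gamma}) gives
$\max_m|\widehat\Psi_m-\Psi_m|=o_P(1)$, and hence (\ref{valid}), for any preliminary residuals with
$\|\check z-\ddot z\|_N=o_P(N^{-1/4})$.

The residuals of a lasso with all loadings equal to $L^{1/8}$ qualify. Indeed,
$\max_m|\ip{\hU_m}{\tilde z}|\lesssim\kappa$ here, so (\ref{kkt}) holds with $L^{1/8}\kappa$ in place of
$\kappa$ and suitable constants. It yields $\|\hU\delta\|_N^2\lesssim(k+sL^{1/4})\kappa^2=o(N^{-1/2})$. By
(\ref{resid}), the residuals after any fixed number of further iterations qualify as well.
\end{remark}

\end{document}
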